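# Simulated Annealing Needs Many Temperatures: Minimum Cuts in a Random Geometric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jerrum and Sorkin asked whether a cooling schedule is provably beneficial for some natural optimization problem. We give a random graph problem on which cooling works, and no cooling schedule with a bounded number of temperatures does. The problem is to find a minimum cut between the two ends of a random geometric graph on a line. (There are about $n$ points, of density proportional to $|x|$ on $[-1,1]$. The connection radius is $n^{-a}$ with $1/3<a<3/8$, and the moves are single-vertex heat-bath updates.) With high probability, geometric cooling followed by hillclimbing finds the unique minimum cut in $O(n^2\log n)$ steps. In contrast, take any non-increasing schedule, fixed before the run, with $K=o(\log n/\log\log n)$ distinct temperatures. From a random start, with high probability, it stays a factor $\sqrt n$ above the optimum for $\exp(n^{\Omega(1/K)})$ steps. We leave open the corresponding questions in higher dimensions and for exact bisection with exchange moves.

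## 1 Introduction

Simulated annealing [10] differs from the Metropolis algorithm only in that its temperature is gradually lowered. The usual justification is that different parts of a good solution take shape at different temperatures. In their study of graph bisection, Jerrum and Sorkin [8] observed that no rigorously analyzed optimization problem had been shown to behave in this way: whenever annealing worked, one well-chosen temperature worked too. Sorkin's fractal landscapes [14] do require a schedule, but do not come from a natural problem. Jerrum and Sorkin asked for an example that does.

Wegener [15] later constructed weighted instances of the minimum spanning tree problem on which annealing beats every fixed temperature (see also Doerr, Rajabi and Witt [5]). Meer [11] did the same for the traveling salesman problem. Blum, Dan and Seddighin [1] constructed abstract search graphs on which schedules with few temperatures are not competitive. In the other direction, Chen, Mikulincer, Reichman and Wein [2] give instances that defeat annealing as well. In the known separations, the competing energy scales are built into the instance by hand.

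Here we consider the minimum cut problem on an unweighted random geometric graph [12], a one-dimensional relative of the graphs on which Johnson et al. [9] tested annealing. The points have a V-shaped density, so they form two clusters joined at a neck. The points within one connection radius of each end are terminals, and the two sets of terminals must be separated. The optimal cut passes through the neck and is a bisection up to $o(n)$ vertices.

There are two main results, both for radius $n^{-a}$ with $1/3<a<3/8$. Theorem 5.1 says that geometric cooling, finished by hillclimbing, finds the exact optimum from any initial state. Theorem 6.1 says that, from a random start, a non-increasing schedule fails if it skips even one band of temperatures. The band may be centered anywhere in a polynomially wide range, and the ratio of its endpoints need only be polylogarithmic. Consequently, a non-increasing schedule that comes within a factor $\sqrt n$ of the optimum in polynomial time must use $\Omega(\log n/\log\log n)$ temperatures (Corollary 6.2). This rules out the Metropolis algorithm, with or without a final hillclimbing phase, and polynomially many restarts do not help. To our knowledge this is the first result of its kind for a random graph model.

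The mechanism is the one that annealing is named for. Each part of the graph becomes ordered at a temperature proportional to its degree. Under slow cooling, a single crystal grows inward from each end. Under abrupt cooling, many crystals form at once, and their boundaries are held in place by the randomness of the graph.

This picture comes from physics. Dziarmaga, Laguna and Zurek [6] discuss the suppression of defects by a slowly moving front, and Huse and Henley [7] discuss pinning by disorder. The deterministic equation behind our estimates is an inhomogeneous version of the one studied by De Masi, Orlandi, Presutti and Triolo [4]. Our "shadow" process is a monotone relative of the "bluffer" of [8]. The subtraction of a linear noise term in Section 5 is a device familiar from stochastic partial differential equations [3].

The results have definite limits. We use terminals and single-vertex moves in place of the balance constraint and exchanges of [8]. The lower bound allows the schedule to depend on the graph, but not to reheat or to react to the run. We suspect that polynomially many temperatures are needed, but do not prove it.

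## 2 Annealing Model and Notation

### 2.1 Graph model

Fix $a\in(1/3,3/8)$, and put $L=n^a$ and $\nu=n/L^2$. Then
$$n^{1/4}<\nu<L<\nu^{3/2},\tag{1}$$
and each inequality holds with a polynomial factor to spare.

We scale the line so that the connection radius is 1. The vertices of $G$ are the points of a Poisson process of intensity $\nu|x|$ on $[-L,L]$; their expected number is $n$. Distinct vertices are adjacent, written $x\sim y$, if $|x-y|\le1$. Vertices with $|x|\ge L-1$ are *terminals*, and the others are *free*.

A *state* $\sigma$ assigns a spin $\pm1$ to each vertex, with $\sigma(x)=\operatorname{sign}x$ at the terminals. Its *cost* is the number of edges joining opposite spins, and OPT is the minimum cost. The *field* at $x$ is $h(x)=\sum_{y\sim x}\sigma(y)$.

Logarithms are natural, $n$ is sufficiently large, and *with high probability* means with probability $1-o(1)$.

### 2.2 Annealing algorithm

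A *schedule* is a function $T(t)\in[0,\infty)$, which may depend on $G$. Each free vertex is updated at the times of an independent rate-1 Poisson process, so one unit of time comprises about $n$ steps.

An update proposes to reverse the spin. As in [8], a move that raises the cost by $d$ is accepted with probability $1/(1+e^{d/T})$. Equivalently, each update draws a uniform $U\in[-1,1]$ and sets
$$\sigma(x)=+1\iff U<\tanh\big(h(x)/2T\big).$$
At $T=0$ (hillclimbing), $\tanh(h/2T)$ means $\operatorname{sign}h$.

### 2.3 Barriers and shadows

A *barrier* is a deterministic function $b(x,t)\in[-\infty,\infty)$, defined for free $x$ over some period of time. Its *shadow* $\hat\sigma$ uses the same update times and the same variables $U$ as the annealing process, but with $b(x,t)$ in place of $h(x)$. Given their initial values, the shadow's spins are independent.

Write $\hat h$ for the field of the shadow. The barrier *holds at* $x$ if $\hat h(x)\ge b(x,t)$ just before every update of $x$ or of a neighbor of $x$, and also at the end of the period. This implies $\hat h(x)\ge\inf_t b(x,t)$ throughout the period.

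**Claim 2.1** *Suppose $G$ has at most $2n$ vertices.*

*(i) If $\sigma\ge\hat\sigma$ initially and the barrier holds at every free vertex, then $\sigma\ge\hat\sigma$ throughout the period.*

*(ii) If $\Pr[\hat h(x)<b(x,t)]\le\epsilon$ at each fixed time in a period of length $t^*$, then the barrier fails at $x$ with probability at most $(2nt^*+1)\epsilon$.*

**Proof** For (i), use induction over updates: $h(x)\ge\hat h(x)\ge b(x,t)$, and the update rule is monotone. For (ii), updates arrive at rate at most $2n$, independently of the past. So the expected number of failed checks is at most $(2nt^*+1)\epsilon$. ∎

If $x$ has no terminal neighbor, then
$$\frac{d}{dt}\mathbf E\hat h(x)=-\mathbf E\hat h(x)+\sum_{y\sim x}\tanh\frac{b(y,t)}{2T}.\tag{2}$$
A time $t$ after a given starting state, each shadow spin has variance at most $4\min(t,1)$.

Besides the inequalities of Chernoff and Hoeffding, we use Bernstein's inequality in its martingale form [13, Appendix B]. If a martingale $\mathcal M$ starts at 0, has jumps of size at most 2, and has predictable quadratic variation at most $V$, then
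$$\Pr[|\mathcal M_t|\ge z]\le2\exp\big(-z^2/(2V+2z)\big).\tag{3}$$
This includes centered sums of independent spins with total variance at most $V$.

## 3 Typical Graphs

For an interval $I$, let $\#I$ be the number of vertices in $I$, and let $\lambda(I)=\nu\int_I|y|\,dy$ be its mean. The *tilt* at a point $p$ is
$$f(p)=\#(p,p+1]-\#[p-1,p).$$
A vertex is *central* if $|x|<8\log n/\sqrt\nu$. A *trap* is a multiple $x_0$ of $3\log^2n$ in $[-3L/4,-\nu]$ such that, with $N=\nu|x_0|$,
$$f(x_0-5)\ge2\sqrt N\qquad\text{and}\qquad f(x_0+5)\le-2\sqrt N.$$

**Definition 3.1** *The graph $G$ is* typical *if:*

*(a) it has at most $2n$ vertices, and $|\#I-\lambda(I)|\le(\sqrt{\lambda(I)}+\log n)\log n$ for every interval $I\subseteq[-L,L]$;*

*(b) it has at most $\log^3n$ central vertices, each with $|f(x)|>2\log^3n$;*

*(c) every subinterval of $[-3L/4,-\nu]$ of length $\nu$ contains at least $\nu/\log^3n$ traps.*

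**Claim 3.2** *With high probability, $G$ is typical.*

**Proof** For (a), apply Chernoff's bound, with half the stated deviation, to the $O(n^2)$ intervals whose endpoints lie in a grid of $\lambda$-mesh 1. Any other interval lies between two nearly equal intervals of this kind.

For (b), the expected number of central vertices is $64\log^2n$. Given a central vertex, its tilt is a difference of independent Poisson variables of mean $\Theta(\nu)$. So the expected number of central vertices with $|f|\le2\log^3n$ is $O(\log^5n/\sqrt\nu)$.

For (c), the tilts $f(x_0\pm5)$ are independent differences of Poisson variables, with mean $-\nu$ and variance $(2+o(1))N$. Since $\nu\le\sqrt N$, the central limit theorem shows that each candidate $x_0$ is a trap with probability $\Omega(1)$. Distinct candidates are independent, so Chernoff's bound applies to each run of consecutive candidates. ∎

From now on $G$ is a fixed typical graph. Put $\Delta(x)=2\log n\sqrt{\nu(|x|+1)}$, which is $o(\nu^{5/4})$ by (1). Degrees are at most $3\nu(|x|+1)$. If $x$ is free and $F$ has a bounded number of monotone pieces, then (a) and integration by parts give
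$$\sum_{y\sim x}F(y)=\nu\int_{x-1}^{x+1}|y|F(y)\,dy+O\Big(\Delta(x)\sup_{|y-x|\le1}|F(y)|\Big).\tag{4}$$

The cut at the origin shows that $\mathrm{OPT}\le\#[-1,0]\cdot\#[0,1]\le\nu^2$.

For $x\ge0$, the mean tilt is $\nu(2x-x^2)$ if $x\le1$, and $\nu$ otherwise. Hence $f(x)\ge\nu\min(x,1)-2\Delta(x)$. With $R_1=\nu^{4/5}$, we obtain
$$f(x)>0\ \text{ for non-central }x\in(0,3R_1],\qquad f(x)\ge\nu/2\ \text{ for }x\in[1,3R_1].\tag{5}$$
The mirror-image statements hold for $x<0$.

**Claim 3.3 (cheap cuts)** *Let $\sqrt\nu\le X\le L/2$. In any state of cost at most $\nu^2X^2/50$, every free vertex with $|x|\ge X+2$ satisfies $h(x)\operatorname{sign}x\ge\nu|x|$.*

**Proof** Working leftward from $L$, mark off cells of length $1/2$ inside $[X,L]$. Each has at least $0.49\nu X$ vertices, and any two consecutive cells form a clique.

The cost bound would be exceeded by a cell whose minority spin has proportion at least $1/10$, or by two consecutive cells with opposite majorities. The first cell consists of terminals, so every cell is at least 90% positive.

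A free vertex $x\ge X+2$ has $(2+o(1))\nu x$ neighbors, lying in at most five cells. At most $(1/4+o(1))\nu x$ of them are negative, so $h(x)\ge\nu x$. The left half is symmetric. ∎

Let $\sigma^*(x)$ be $\operatorname{sign}f(x)$ for central $x$, and $\operatorname{sign}x$ for all other vertices.

**Claim 3.4** *Suppose a state agrees with $\sigma^*$ wherever $|x|\ge2R_1$.*

*(i) Every free vertex with $|x|\ge2R_1$ satisfies $h(x)\sigma^*(x)>0$.*

*(ii) List the other vertices in decreasing order of $|x|$. Each satisfies $h(x)\sigma^*(x)>0$ whenever its predecessors agree with $\sigma^*$.*

*Moreover, $\sigma^*$ is the unique state of minimum cost.*

**Proof** Take $x>0$. If $x>3R_1$, all its neighbors are positive. If $x\le3R_1$ is not central, all its right neighbors are positive, so $h(x)\ge f(x)>0$ by (5). Negative $x$ are treated symmetrically. For central $x$, all non-central vertices already agree with $\sigma^*$. Thus $|h(x)-f(x)|\le2\log^3n$, and (b) applies.

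In a minimum cut, no free spin opposes its field. Claim 3.3 with $X=\sqrt\nu$ therefore shows that a minimum cut agrees with $\sigma^*$ wherever $|x|\ge2R_1$. By (ii), it agrees everywhere. ∎

## 4 Progress of Annealing: Overview

This section gives intuition only. At temperature $T=\nu R$, the linearized update multiplies a small local mean spin near $x$ by $|x|/R$. The graph is therefore ordered for $|x|>R$ and disordered for $|x|<R$. As $R$ decreases, two fronts move inward, and each newly ordered region inherits its sign from the region behind it.

Now consider a cold region containing a boundary between positive and negative spins. The force on the boundary is the tilt, whose mean has size $\nu$ and whose fluctuation has order $\sqrt{\nu|x|}$. For $|x|\ll\nu$ the mean dominates, and boundaries slide to the neck. For $|x|\ge\nu$ the fluctuation can reverse the force, and boundaries stick. Errors made at temperatures between $\nu^2$ and $\nu L$ should thus be permanent.

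The same comparison explains the main difficulty in the positive result. Our barrier for the front has a margin of order $\nu$, while the thermal noise in a field has order $\sqrt{\nu R}$. So the noise exceeds the margin exactly where gradual cooling matters, and it must be averaged over time.

## 5 Gradual Cooling

**Theorem 5.1** *Let $G$ be typical, and let $n\le\tau\le n^C$ for a constant $C$. Use the schedule $T(t)=ne^{-t/\tau}$ until it reaches $\nu^{9/5}$, and $T=0$ thereafter. From any initial state, with high probability, the process reaches the unique minimum cut in time $O(\tau\log n)$ and remains there. For $\tau=n$, this is $O(n^2\log n)$ steps.*

Write $T=\nu R$. During the cooling phase, $R$ decreases from $L^2$ to $R_1=\nu^{4/5}$. We first separate the noise from the field, then follow the front, and finally treat the hillclimbing phase.

### 5.1 Removing the noise

Let $m(y)=\tanh(h(y)/2T)$ for free $y$, and $m(y)=\sigma(y)$ for terminals. For free $y$,
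$$d\sigma(y)=(m(y)-\sigma(y))\,dt+dW(y).$$
The martingales $W(y)$ have jumps of size 2, no common jumps, and predictable quadratic variation growing at rate at most 4.

Let $A$ be the adjacency matrix of the free vertices, let $D$ be diagonal with $D(y)=\min(1,R/|y|)$, and let $\kappa=\nu^{-1/2}$. Define $Z$ by $Z(0)=0$ and
$$dZ=\Big(\frac{AD}{2T}-(1+\kappa)I\Big)Z\,dt+A\,dW.$$
Put $v=Z/2T$, with $v=0$ at terminals.

The difference $g=h-Z$ has no martingale part. It is continuous and piecewise differentiable in time, and
$$\frac{\dot g(x)}{2T}=-\frac{g(x)}{2T}+\frac1{2T}\sum_{y\sim x}\big(m(y)-D(y)v(y)\big)+\kappa v(x).\tag{6}$$

**Lemma 5.2** *With high probability, uniformly throughout the cooling phase,*
$$\kappa\|v\|_\infty=o(1/R)\qquad\text{and}\qquad\|v\|_\infty=o(R^{-1/3}).$$

**Proof** By (4), the row sums of $AD/2T$ are at most $1+o(\nu^{1/4}/R)\le1+\kappa/2$. So the deterministic propagator $\Phi(t,s)$ of the equation for $Z$ is entrywise nonnegative, with row sums at most $e^{-\kappa(t-s)/2}$.

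We have $Z(t)=\int_0^t\Phi(t,s)A\,dW(s)$. Each entry of $\Phi(t,s)A$ is at most $e^{-\kappa(t-s)/2}$, and each row sum is at most $3\nu L\,e^{-\kappa(t-s)/2}$. For fixed $t$, inequality (3) therefore applies to each coordinate with $V=12\nu L/\kappa$. Hence
$$\|Z(t)\|_\infty\le\log n\sqrt{\nu L/\kappa},$$
except with probability $e^{-\Omega(\log^2n)}$.

Take a union bound over a time grid of mesh $1/n$. With high probability, each grid interval contains at most $\log n$ updates. The linear part of the equation contracts $\|Z\|_\infty$, so this norm rises by $O(\log n)$ within such an interval.

By (1), $\|Z\|_\infty=o(\nu^{3/2})$ throughout, which gives $\|v\|_\infty=o(\nu^{1/2}/R)$. Both assertions follow, since $R^{2/3}\ge\nu^{8/15}$. ∎

### 5.2 The moving front

**Lemma 5.3** *On the event of Lemma 5.2, at the end of the cooling phase, $h(x)\operatorname{sign}x\ge\nu$ for every free vertex with $|x|\ge2R_1$.*

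**Proof** By symmetry we consider the right half. Let $\psi(\xi)=\tanh(\xi-1)+\tanh1$. This function has the sign of $\xi$, is strictly convex for $\xi<1$, and satisfies $|\psi|<1.8$ and $|\psi''|\le1$. For $\xi\ge1$ we have $\xi\psi(\xi)>3/4$. Since $\psi$ has nonzero limits at $\pm\infty$, there is a constant $c_0>0$ such that
$$\xi\psi(\xi)+\psi''(\xi)/6\ge c_0(1+|\xi|)\qquad\text{for all }\xi.\tag{7}$$

Fix $\delta>0$ with $9\delta^2\le c_0/2$, and define
$$w=R^{1/3},\qquad\xi=\frac{x-R}{w},\qquad\phi(x)=\frac\delta w\psi(\xi),\qquad\chi(x)=2e^{-x}.$$
We show that, throughout the cooling phase,
$$g(x)>2T\big(\phi(x)-\chi(x)\big)\qquad\text{for all free }x\ge0.\tag{8}$$

Initially $R=L^2$, so the right side is $-\Omega(\nu L^{4/3})$, whereas $g=h\ge-3\nu L$. Suppose that equality first occurs at some time, at a vertex $x$. We estimate the left derivative (6) at that time.

For every neighbor $y$ of $x$,
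$$m(y)\ge\tanh\big(\phi(y)+v(y)\big)-\chi(y).$$
For free $y\ge0$, this follows from the weak form of (8), because $\tanh$ is increasing and 1-Lipschitz. For $y<0$, it holds because $\chi(y)\ge2$. For a right terminal, it holds because $m(y)=1$.

Since $|\phi+v|\le2\delta/w$ and $|\tanh z-z|\le|z|^3/3$, we get
$$m(y)-D(y)v(y)\ge\phi(y)-\chi(y)-(1-D(y))|v(y)|-3\delta^3/R.$$
We sum these four terms separately, noting that $\deg(x)/2T\le2(x+1)/R$.

*The term $\phi$.* After division by $2T$, the error in (4) is $o(\nu^{1/4}/wR)=o(1/R)$, because $w\ge\nu^{4/15}$. Replacing $|y|$ by $x$ in the integral costs a further $O(1/wR)$. Taylor's theorem and the identity $x/R=1+\xi/w^2$ then give
$$\begin{aligned}
\frac1{2T}\sum_{y\sim x}\phi(y)-\phi(x)
&=\frac xR\Big(\phi(x)+\frac{\delta}{6R}\big(\psi''(\xi)+O(1/w)\big)\Big)-\phi(x)+o(1/R)\\
&=\frac\delta R\Big(\xi\psi(\xi)+\frac{\psi''(\xi)}6+o(1+|\xi|)\Big).
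\end{aligned}$$

*The term $\chi$.* We have
$$\chi(x)-\frac1{2T}\sum_{y\sim x}\chi(y)\ge\chi(x)\Big(1-\frac{6(x+1)}R\Big).$$
This is nonnegative if $x+1\le R/6$, and is exponentially small in $R$ otherwise.

*The term $(1-D)|v|$.* Here $1-D(y)\le(x+1-R)_+/(x+1)$. The loss is therefore at most $2w(1+|\xi|)\|v\|_\infty/R=o((1+|\xi|)/R)$.

*The cubic term.* Since $2(x+1)/R\le3(1+|\xi|)$, the loss is at most $9\delta^3(1+|\xi|)/R$.

Combining these estimates with (7) and $\kappa v=o(1/R)$ gives
$$\frac{\dot g(x)}{2T}\ge\frac{c_0\delta}{3R}.$$
On the other hand, the time derivative of the right side of (8), divided by $2T$, is
$$-\frac{\phi-\chi+R\,\partial_R\phi}{\tau}=O(R^{1/3}/\tau).$$
This is $o(1/R)$, because $R^{4/3}\le L^{8/3}=o(n)$. The difference between the two sides of (8) thus has positive left derivative at its first zero, which is impossible. This proves (8).

Finally, for $R=R_1$ and $x\ge2R_1$ we have $\psi(\xi)\ge1$, so
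$$h(x)\ge2T\big(\delta/w-\chi(x)-|v(x)|\big)\ge\delta\nu R_1^{2/3}\ge\nu.\qquad∎$$

### 5.3 The hillclimbing phase

**Proof of Theorem 5.1** Start a shadow from the state given by Lemma 5.3. Use the barrier $b=1$ for $x\ge2R_1$ and $b=-\infty$ elsewhere. Since $T=0$, shadow updates produce $+1$ in the first region and $-1$ in the second.

For $x\ge2R_1+1$, the shadow field never decreases. For $2R_1\le x<2R_1+1$, its mean is a convex combination of its initial value, which is at least $\nu$, and a number that is at least $f(x)\ge\nu/2$. It is a sum of $O(\nu^{9/5})$ independent spins, so at any fixed time it is below 1 with probability $e^{-\Omega(\nu^{1/5})}$. By Claim 2.1, with high probability the barrier holds for time $2\log n$.

With high probability, every free vertex is updated during this time. The same argument applies on the left, so the state then agrees with $\sigma^*$ wherever $|x|\ge2R_1$.

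By Claim 3.4, these spins never change again. Each remaining vertex in turn takes its value in $\sigma^*$ at its next update, and keeps it. The time needed is dominated by a sum of $2n$ independent unit exponentials, which is at most $3n$ with high probability. ∎

## 6 Abrupt Cooling

**Theorem 6.1** *Let $G$ be typical, and let*
$$\log^{12}n\le\Lambda\le n^{1/24},\qquad\nu^2\le N_0\le\nu L/4.$$
*Let $T(t)$ be a non-increasing schedule that takes no value in $(N_0/\Lambda,\,N_0\Lambda)$, and start from a uniformly random state. With probability at least $1-\exp(-\Lambda^{1/3})$, every state visited up to time $\exp(\Lambda^{1/3})$ has cost greater than $\sqrt n\cdot\mathrm{OPT}$.*

**Corollary 6.2** *Let $G$ be typical, $c=(3a-1)/9$, and $1\le K\le c\log n/(4\log\log n)$. Run any non-increasing schedule with at most $K$ distinct values from a uniformly random state. With probability at least $1-\exp(-n^{c/K})$, the cost exceeds $\sqrt n\cdot\mathrm{OPT}$ at all times up to $\exp(n^{c/K})$.*

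**Proof** Put $\Lambda=n^{3c/K}$. The values $N_0=\nu^2\Lambda^{2j}$, for $0\le j\le K$, are all admissible in Theorem 6.1, and their $K+1$ bands are disjoint. The schedule misses one of them. ∎

To prove the theorem, put $X=N_0/\nu$ and $t^*=\exp(\Lambda^{1/3})$, and call $[-5X/2,-3X/2]$ the *test region*. By (1),
$$\sqrt n\cdot\mathrm{OPT}\le\nu^4/50\le\nu^2X^2/50.$$
By Claim 3.3, it therefore suffices to show that
$$\text{at each time }t\le t^*,\text{ some vertex of the test region has }h(x)>-N_0.\tag{9}$$

We may take $T$ to be right-continuous. Let $t_0$ be the first time at which $T\le N_0/\Lambda$; it may be $0$ or $\infty$. The analysis has three regimes.

1. Before $t_0$ the test region is hot, and its spins dominate independent, nearly unbiased spins (Subsection 6.1).
2. Soon after $t_0$, some trap is covered by positive spins (Subsection 6.2).
3. A covered trap keeps its positive interior until time $t^*$ (Subsection 6.3).

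### 6.1 Before the drop

**Lemma 6.3** *There is a barrier on $[0,\min(t_0,t^*)]$, equal to $-\sqrt{N_0\Lambda}$ on the test region, that holds everywhere with probability $1-e^{-\Omega(\Lambda)}$. Its shadow starts from the random initial state and has independent spins. Within distance $X/4$ of the test region, these have means in $[-N_0^{-1/2},0]$.*

**Proof** For $x\in[-3X,-X]$, let $d(x)$ be the distance to the nearer end of that interval, and put
$$b(x)=-\max\big\{\sqrt{N_0\Lambda},\;14N_0\,2^{-d(x)}\big\}.$$
Elsewhere put $b=-\infty$. Since $T\ge N_0\Lambda$ before $t_0$, the shadow spin at $x$ has mean between $b(x)/2N_0\Lambda$ and 0. This gives the assertion about means.

Degrees in the interval are at most $7N_0$, so the barrier holds automatically where $d(x)\le1$. Where $d(x)>1$, each neighbor $y$ has $|b(y)|\le2|b(x)|$, and hence $\mathbf E\hat h(x)\ge-7|b(x)|/\Lambda$. Hoeffding's inequality gives $\Pr[\hat h(x)<b(x)]\le e^{-\Lambda/56}$. Now apply Claim 2.1. ∎

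If $t_0\ge t^*$, this already proves (9). Assume from now on that $t_0<t^*$.

### 6.2 Covering a trap

For each trap we continue the shadow of Lemma 6.3 with a separate barrier. We do not condition on the event of that lemma.

**Lemma 6.4** *Let $x_0$ be a trap in the test region. There is a barrier, on a deterministic period beginning at $t_0$, that is positive on $[x_0-10,x_0+10]$. With probability at least $n^{-o(1)}$, it holds everywhere and its shadow ends with all spins in this interval positive. This event depends only on the initial spins and updates within distance $\log^2n+1$ of $x_0$.*

**Proof** Measure position from $x_0$ and time from $t_0$. Put
$$N=\nu|x_0|,\qquad\ell=\log^{3/4}n,\qquad\mu=\log^{-1/2}n,\qquad\eta=\log^{-2}n.$$
The function $\beta(t)=N/T(t)$ is non-decreasing and at least $\Lambda$. For $|x|\le\log^2n$, equation (4) becomes
$$\frac1{2N}\sum_{y\sim x}F(y)=\frac12\int_{x-1}^{x+1}F(y)\,dy+o(\eta)\sup_{|y-x|\le1}|F(y)|.\tag{10}$$

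*Step 1: a seed.* We claim that with probability at least $n^{-o(1)}$, at time 0,
$$\hat h(x)\ge\sqrt N\ \text{ for }|x|\le\ell,\qquad\hat h(x)\ge-\sqrt N\log n\ \text{ for }|x|\le\log^2n.\tag{11}$$

Let $\gamma=\log^{1/10}n$. Change the product law of the shadow spins by giving those in $[-\ell-1,\ell+1]$ mean $\gamma/\sqrt N$. The new law has relative entropy $H=O(\ell\gamma^2)=o(\log n)$ with respect to the old one.

Under the new law, $\mathbf E\hat h(x)\ge\gamma\sqrt N$ for $|x|\le\ell$. Choose $O(\ell)$ intervals of length 3 so that each of these neighborhoods lies in one of them. By the maximal form of Hoeffding's inequality, all centered partial sums in these intervals have size at most $\gamma\sqrt N/4$, except with probability $O(\ell)e^{-\Omega(\gamma^2)}=o(1)$. This gives the first part of (11). The second part follows from Hoeffding's inequality and a union bound.

An event of probability at least $1/2$ under the new law has probability at least $e^{-2H}/4$ under the old one, which proves the claim. We now condition on a starting state satisfying (11). The remaining steps succeed with high probability.

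*Step 2: amplification.* Define $M$, $\theta$ and a new clock $s$ by $M(0)=1/(2\sqrt N)$, $s(0)=0$, and
$$\theta=\beta M,\qquad\dot M=-M+\tanh\theta,\qquad\dot s=\frac{\tanh\theta}M.$$Then $M=M(0)e^{s-t}$. Stop at the first time $t_1$ at which $\theta\ge\log^3n$.

Before $t_1$ we have $\dot s\ge\beta/(1+\theta)\ge\frac12\log^9n$. Thus $M$ increases, and $\log\theta$ increases at least half as fast as $s$. Since $M\le1$, it follows that
$$s\le\log n,\qquad t_1\le2\log^{-8}n,\qquad\int\min(\theta^2,4)\,ds=O(\log\log n).\tag{12}$$

Let $\Gamma(u)=\tanh(\theta u)/\tanh\theta$ and $\rho=1+\min(\theta^2,4)$. For $1/4\le\alpha\le1/2$ and $z\ge0$,
$$\Gamma(\alpha-z)\ge\alpha-\rho z.\tag{13}$$
Indeed, put $u=\alpha-z$. If $u\ge0$, then $\Gamma(u)\ge u$ by concavity. If $u<0$, then $z\ge\max(|u|,1/4)$, and we have both $\Gamma(u)\ge(1+\theta^2)u$ and $\Gamma(u)\ge u-1$.

Take the barrier
$$b(x,t)=2NM\big(\alpha(s)-q(s)\cosh\mu x\big),$$
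where
$$\alpha(s)=\tfrac12-2\eta s,\qquad q(0)=e^{-\mu\ell/2},\qquad q'=\big(\rho(1+\mu^2)-1\big)q.$$
For $|x|\ge\log^2n$, it is below $-2n$ and holds automatically.

For other $x$, let $Y=\mathbf E\hat h(x)/2NM$. By (2), (13) and (10),
$$\frac{dY}{ds}=-Y+\frac1{2N}\sum_{y\sim x}\Gamma(\alpha-q\cosh\mu y)\ \ge\ -Y+\alpha-\eta-\rho(1+\mu^2)\,q\cosh\mu x.$$
The function $\alpha+\eta-q\cosh\mu x$ satisfies the corresponding equality. By (11), it is at most $Y$ initially, since $q(0)\cosh\mu x\ge\frac12e^{\mu\ell/2}$ for $|x|\ge\ell$. Hence
$$\mathbf E\hat h(x)\ge b(x,t)+\eta\sqrt N.$$

The variance of $\hat h(x)$ is $O(Nt_1)$. By (3) and (12), $\Pr[\hat h(x)<b(x,t)]=e^{-\Omega(\log^4n)}$. So by Claim 2.1, the barrier holds with high probability.

By (12), $q\le q(0)\log^{O(1)}n$, while $\mu\ell=\log^{1/4}n$. Thus $b\ge2NM/5$ for $|x|\le\ell/4$ throughout this step.

*Step 3: saturation.* Condition on a state at $t_1$ with $\hat h\ge2NM/5$ for $|x|\le\ell/4$, and reset both clocks to 0. For a further time $2\log n$, let $\dot M=1-M$ and $\dot s=1/M$, so that $s\le3\log n$. Use the barrier
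$$b(x,t)=NM\mu/2\ \text{ for }|x|\le\ell/4-\mu s,\qquad b=-\infty\ \text{ elsewhere.}$$
The shrinking interval always contains $[-\ell/8,\ell/8]$. Inside it, $b/2T=\beta M\mu/4\ge\frac14\log^{5/2}n$, so an update produces $-1$ with probability at most $e^{-\log^2n}$.

A vertex inside the interval at clock time $s$ was at depth at least $\mu u$ at clock time $s-u$. Integrating (2) and using (10),
$$\begin{aligned}
\frac{\mathbf E\hat h(x)}{2NM}
&\ge\frac{e^{-s}}5+\int_0^se^{-u}\min(1,\mu u)\,du-\eta\\
&\ge\int_0^\infty e^{-u}\min(1/5,\mu u)\,du-\eta\ \ge\ \frac\mu2.
\end{aligned}$$
So the mean field exceeds the barrier by at least $NM\mu/2$.

Since $M\ge1-e^{-t}$, the variance of the field is $O(NM)$. Also $NM\ge\sqrt N/2$. By (3), the probability of a violation at a fixed time is $e^{-\Omega(\mu^2\sqrt N)}$, and the barrier holds with high probability. With high probability, too, every vertex in $[-10,10]$ is updated, and every such update produces $+1$.

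In both Steps 2 and 3, the barrier holds automatically for $|x|\ge\log^2n$. This proves the last assertion of the lemma. ∎

### 6.3 A covered trap persists

The fluctuation of a whole field is comparable to the tilt of a trap. At low temperature, however, only the spins in a thin layer around each boundary fluctuate, and their contribution is much smaller.

**Lemma 6.5** *Let $x_0$ be a trap in the test region. At a deterministic time after $t_0$, start a shadow whose free spins are positive on $[x_0-10,x_0+10]$ and negative elsewhere. There is a time-independent barrier, positive on $[x_0-1,x_0+1]$, that holds everywhere for a further time $t^*$ with probability $1-e^{-\Omega(\sqrt\Lambda)}$.*

**Proof** Put $N=\nu|x_0|$ and $k=\lfloor N/\sqrt\Lambda\rfloor$. Number the vertices from left to right so that the point $p=x_0-5$ falls between vertices 0 and 1. The *left layer* consists of the vertices $i$ with $-k<i\le k$, and on it we set $b(i)=2i-1$.

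Define a *right layer* around $x_0+5$ by the mirror-image construction. Set $b=k$ on the *interior*, between the layers, and $b=-\infty$ on the *exterior*.

The left layer lies within distance $2/\sqrt\Lambda$ of $p$. For $x$ in this layer, $f(x)-f(p)$ is, up to $O(1)$, a second difference of the vertex counts of three translates of an interval of length $|x-p|$. Their means cancel, because the intensity is linear. By Definition 3.1(a),
$$|f(x)-f(p)|=O\big(\sqrt N\,\Lambda^{-1/4}\log n\big)=o(\sqrt N).$$
Hence $f\ge\sqrt N$ on the left layer, and likewise $f\le-\sqrt N$ on the right layer. Everywhere near $x_0$ we have $|f|=O(\sqrt N\log n)=o(k)$.

Let $\Sigma$ be the sum of the shadow spins in one layer. The barrier takes opposite values at $i$ and $1-i$, and the layer starts positive. So $\mathbf E\Sigma\ge0$, however the temperature varies. Hoeffding's inequality gives
$$\Pr\big[\Sigma<-\sqrt N/2\big]\le e^{-N/16k}\le e^{-\sqrt\Lambda/16}.$$
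Since $T\le N/\Lambda$, an interior spin is negative with probability at most $e^{-k/T}\le e^{-\sqrt\Lambda/2}$. Thus at any fixed time, with probability $1-e^{-\Omega(\sqrt\Lambda)}$, the interior is entirely positive and both layer sums are at least $-\sqrt N/2$. We check that $\hat h\ge b$ on this event.

Let $i$ be a layer or interior vertex whose closed neighborhood contains the whole left layer. In that neighborhood, interior vertices outnumber exterior ones by exactly $2i-1+f(i)$. Removing the vertex's own spin gives
$$\hat h(i)\ge2i-2+f(i)+\Sigma.$$
For a layer vertex, this is at least $2i-1$. For an interior vertex, it is at least $2k-o(k)\ge k$. The right layer is symmetric.

Every remaining interior vertex has no exterior neighbor, so its field is at least its degree minus $4k$, which exceeds $k$. Claim 2.1(ii) completes the proof, since $\log(nt^*)=o(\sqrt\Lambda)$. ∎

**Proof of Theorem 6.1** By Definition 3.1(c), the test region contains at least $\nu/\log^3n$ traps. They are at least $3\log^2n$ apart, so the events of Lemma 6.4 are independent. The probability that none occurs is at most $\exp(-\nu n^{-o(1)})\le\exp(-n^{1/5})$.

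The event of Lemma 6.3 fails with probability $e^{-\Omega(\Lambda)}$. For every trap, start the shadow of Lemma 6.5 at the end of the period of Lemma 6.4. By a union bound, all the barriers of Lemma 6.5 hold, except with probability $e^{-\Omega(\sqrt\Lambda)}$. The three exceptional probabilities sum to less than $\exp(-\Lambda^{1/3})$.

Outside these exceptions, choose a trap for which the event of Lemma 6.4 occurs. By Claim 2.1(i), the annealing process dominates its three shadows in succession. The vertex nearest the trap has field at least $-\sqrt{N_0\Lambda}>-N_0$ before $t_0$, and positive field from $t_0$ until $t^*$. This is (9). ∎
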